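# Parametric models and change-of-support in ergodic point processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Counts and presence/absence records from a point pattern are often fitted with the same parametric family, whatever the regions on which they were collected. Baddeley et al. showed that logistic regression with independent pixels does not generally survive a change of grid. We drop independence and ask which smooth finite-dimensional families survive, allowing the parameters to depend arbitrarily on the region. The regions are all finite unions of boxes. The process is simple, stationary and ergodic, has finite intensity, and may be thinned according to a covariate. We prove that finitely many parameters suffice if and only if the counts are mixtures, over finitely many random phases, of laws whose log generating functions lie in a fixed finite-dimensional space of an explicit type. For weakly mixing processes with all moments, the number of parameters equals the number of nonzero factorial cumulant measures, and we determine which finite sets of orders occur. A single parameter forces the Poisson process. A logistic response curve or a negative binomial count in just one pixel excludes every finite-dimensional family. We also determine when the block totals of a nonnegative ergodic random field with finite mean stay in a finite-dimensional family.

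## 1. Introduction

This paper concerns point patterns that are recorded as counts, or as presences and absences, in regions chosen by the investigator. Since the regions are arbitrary, one would like a model that keeps its form when they are changed.

Baddeley et al. [3] found that spatial logistic regression lacks this property. Logistic models on two nested grids are in general contradictory, whereas complementary log–log models are compatible and arise from a Poisson process. The relation between logistic regression and the Poisson process was developed further in [25, 11].

The argument of [3] depends on independence between pixels. For clustered data it is usual to choose a richer family, such as negative binomial counts [13] or a link with a shape parameter [2], and to refit it on each support. Geostatistics has a similar practice, known as permanence of distribution, in which block grades are taken to be lognormal, say, on every support [5]. This raises a general question. Once dependence is allowed, which families with finitely many parameters can be correct on all supports?

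Earlier results impose special structure. For a simple process, void probabilities that depend only on volume lead to mixed Poisson processes [14]. Diggle and Milne [7] asked whether an orderly ergodic process can have negative binomial counts. Milne and Westcott [20, 21] studied processes with polynomial log generating functionals, and Kerscher [15] derived constraints on their cumulants. Ferrari et al. [10] characterise the Poisson process by one projection, under a Palm domination condition.

The closest result is due to Puig and Valero [22]. They consider a count family that is continuously parametrised by its first $r$ factorial cumulants, and closed under convolution and binomial thinning. They prove that it is the Hermite family of order $r$. Convolution and thinning also underlie our proof. However, we assume no closure property and no particular parametrisation, and our main theorem needs only a first moment. Under ergodicity alone the Hermite conclusion is in fact false, and we find what replaces it.

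## 2. Summary of findings

We consider a simple, stationary, ergodic process of finite intensity, possibly thinned by a covariate. Its *support dimension* $D$ is the dimension of the set of count distributions obtained as the support ranges over finite unions of boxes. Any smooth family that is correct on all these supports has at least $D$ parameters.

### 2.1. Classification

Theorem 1 characterises $D<\infty$. Only two ingredients are possible: a log generating function with finitely many terms, and a modulation of these terms by finitely many waves with random phases.

For weakly mixing processes with all moments, the waves disappear and the list is explicit (Theorem 2). The generating functions are $\exp\sum_{k\in A}c_k(z-1)^k$, where $A$ is a fixed set of $D$ orders. A set $A$ with largest element $r\ge2$ occurs exactly when it contains $1$ and $r-1$. Theorem 3 describes the cases $D=1$ and $D=2$ under ergodicity and finite intensity alone.

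### 2.2. Consequences

If one pixel has a logistic response curve, then no finite number of extra shape parameters can accommodate the other supports. The same holds for the common overdispersed count distributions (Corollary 4).

A nonnegative ergodic field with finite mean has a finite-dimensional family of block distributions only if it is a trigonometric polynomial (Theorem 5). Among weakly mixing Cox, locally stable Gibbs and Hermitian determinantal processes, only the Poisson process has $D<\infty$ (Corollary 6).

### 2.3. Plan of paper

Section 3 explains the assumptions through an example, and Section 4 gives definitions. The classification is stated in Section 5 and applied in Section 6. Examples and conclusions follow in Sections 7 and 8. Proofs are in Appendix A.

## 3. Motivating example

Take a Poisson process with loglinear intensity, and multiply the whole intensity by one exponential random variable of mean 1. A region with expected count $\mu$ is then empty with probability $1/(1+\mu)$. Its presence probability satisfies
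$$\log\frac{p}{1-p}=\log\mu .$$
Thus, with dependent pixels, the logistic link can hold exactly on every grid. But this process is not ergodic: each realisation looks Poisson, and the logistic curve cannot be recovered from one map.

Alternatively, place a logarithmically distributed number of coincident points at each point of a homogeneous Poisson process. Every count is then negative binomial. This process is ergodic but not simple.

Both constructions are classical [7]. They show that neither ergodicity nor simplicity can be omitted below.

## 4. Definitions

Throughout, $\boldsymbol X$ is a **simple, stationary, ergodic** point process on $\mathbb R^d$, $d\ge1$, with intensity $0<\lambda<\infty$. It *has all moments* if its count in a cube does. It is *weakly mixing* if the translations have no nonconstant eigenfunction. Every mixing process is weakly mixing.

Covariates act by independent thinning, as in [24]. Fix a measurable $q:\mathbb R^d\to(0,1]$ that is bounded away from zero on bounded sets, and retain a point at $u$ with probability $q(u)$. One may take $q\equiv1$, or $q(u)\propto\exp(\boldsymbol\beta^{\rm T}\boldsymbol Z(u))$ for a bounded covariate $\boldsymbol Z$.

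A *support* is a finite union of bounded, half-open, axis-parallel boxes. Let $N_B$ be the number of retained points in a support $B$, let $\mu_B=\mathbb EN_B$, and put
$$R_B(t)=\mathbb E(1-t)^{N_B},\qquad 0<t<1. \tag{1}$$

The function $R_B$ determines the distribution of $N_B$. It also determines the link function. Adding $\eta<0$ to the intercept multiplies $q$ by $e^\eta$, so the presence probability in $B$ becomes
$$p_B(\eta)=1-R_B(e^\eta). \tag{2}$$
We call $p_B$ the *response curve* of $B$. Classifying count families and classifying families of response curves are therefore the same problem.

**Definition 1.** The *dimension* of a set $\mathcal R$ of real functions on $(0,1)$ is the supremum of those $n$ for which, for some $t_1,\dots,t_n$, the set
$$\{(R(t_1),\dots,R(t_n)):R\in\mathcal R\}$$
has nonempty interior in $\mathbb R^n$. The *support dimension* $D$ is the dimension of $\{R_B:B\text{ a support}\}$.

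Suppose each $R_B$ belongs to a family $\{R_\gamma\}$ indexed by a subset of $\mathbb R^p$, with $\gamma\mapsto R_\gamma(t)$ locally Lipschitz for each $t$. Then $D\le p$, because a locally Lipschitz image of such a set is null in $\mathbb R^{p+1}$. Countable unions of such families are covered too. Nothing is assumed about how $\gamma$ depends on $B$. By considering a growing cube, $D\ge1$ always.

**Definition 2.** A *quasi-polynomial* is a finite complex linear combination of terms $t^\alpha(\log t)^l$, with $\alpha\in\mathbb C$ and $l\in\{0,1,\dots\}$. It is *admissible* if each term is either a multiple of $t$ or has $\operatorname{Re}\alpha>1$.

Write $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$, with uniform probability measure $\mathrm d\theta$. For $m=0$ this is a single point.

## 5. Classification

### 5.1. Ergodic processes

**Theorem 1.** *The support dimension $D$ is finite if and only if the following holds. There are $m\ge0$ and a finite-dimensional real vector space $\mathcal V$ of real functions of the form*
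$$v(t,\theta)=\sum_{k\in\mathbb Z^m}a_k(t)e^{\mathrm ik\cdot\theta},$$
*where the sum is finite and the $a_k$ are admissible quasi-polynomials, such that every support $B$ satisfies*
$$R_B(t)=\int_{\mathbb T^m}\exp\{-v_B(t,\theta)\}\,\mathrm d\theta\quad\text{for some }v_B\in\mathcal V. \tag{3}$$
*In that case the representation can be chosen so that:*

*(a) $m\le D-1$ and $D\le\dim\mathcal V\le D(D+1)(2D+3)^{D-1}$;*

*(b) $z\mapsto\exp\{-v_B(1-z,\theta)\}$ is a probability generating function for every $\theta$;*

*(c) if $\boldsymbol X$ is weakly mixing, then $m=0$ and $\dim\mathcal V=D$;*

*(d) if $\boldsymbol X$ has all moments, then the $a_k$ are polynomials.*

For the proof see Appendices A.1–A.5. Finely divided supports imitate thinning. Suitably separated supports become conditionally independent given the eigenfunctions of the process. A bound on $D$ makes certain Jacobians vanish, much as in the Darmois–Koopman–Pitman theorem [17]. The main difficulty is that only an average over the eigenfunctions is observed. We recover enough information from this average through an identity for random determinants (Lemma 10).

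Some variety of supports is needed, since cubes alone give a one-parameter family whenever $q\equiv1$. However, (3) is still necessary if a finite-dimensional family is required only on connected supports, when $d\ge2$. It is also necessary if one such family is required only on cubes, but for all step functions $q$ with values in $[1/2,1]$. See the remark in Appendix A.1.

### 5.2. Weakly mixing processes

**Theorem 2.** *Suppose $\boldsymbol X$ is weakly mixing and has all moments. Let $A$ be the set of orders at which its factorial cumulant measure is nonzero.*

*(a) $D=|A|$, finite or infinite. If it is finite, then for every support*
$$\mathbb Ez^{N_B}=\exp\sum_{k\in A}\frac{\kappa_k(B)}{k!}(z-1)^k, \tag{4}$$
*where $\kappa_k(B)$ is the $k$th factorial cumulant of $N_B$.*

*(b) A finite set $A$ of positive integers with largest element $r$ arises from such a process if and only if $r=1$ or $\{1,r-1,r\}\subseteq A$. The process can be chosen to be mixing, in every dimension $d$.*

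See Appendix A.6 for the proof. The laws (4) are generalised Hermite distributions [21]. In this class of processes there is thus one family with one parameter and one with two. The three-parameter families are given by $A=\{1,r-1,r\}$, $r\ge3$.

### 5.3. One or two parameters

Most families used in practice have at most two parameters. Here we need neither weak mixing nor higher moments.

**Theorem 3.** *(a) $D=1$ if and only if $\boldsymbol X$ is Poisson.*

*(b) $D=2$ if and only if $\boldsymbol X$ is not Poisson and one of the following holds:*

- *(i) there is a real $\alpha>1$ such that $R_B(t)=\exp(-\mu_Bt+c_Bt^\alpha)$ for all supports $B$, with constants $c_B$;*
- *(ii) $\boldsymbol X$ is a Cox process with intensity $\lambda+b\cos(\xi\cdot u+U)$, where $0<b\le\lambda$, $\xi\ne0$, and $U$ is uniform on $[0,2\pi)$.*

*In case (i), if $\boldsymbol X$ has all moments then $\alpha=2$.*

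See Appendix A.7 for the proof. By (a), if the response curves form any smooth one-parameter family, they are the complementary log–log curves $\log(-\log(1-p_B(\eta)))=\log\mu_B+\eta$. Independence of the pixels is then a conclusion.

## 6. Consequences for standard models

### 6.1. Logistic regression and overdispersed counts

**Corollary 4.** *Suppose that, for one support $B$ of positive volume, $N_B$ has finite moments of all orders but its generating function is not an entire function of finite order. Then $D=\infty$.*

*In particular, $D=\infty$ if one response curve is logistic. The same holds if one count has a negative binomial, Poisson-lognormal, Pólya–Aeppli or Neyman type A distribution, excluding the Poisson limits of these families.*

This is a counterpart of [3, Lemma 1] for dependent data. It rules out the logistic family and also every finite-dimensional enlargement of it, as soon as one pixel is logistic.

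### 6.2. Permanence of distribution

Let $\Lambda(B)$ be the total of a nonnegative quantity in $B$, for example the integral of an ore grade.

**Theorem 5.** *Let $\Lambda$ be a stationary ergodic random measure on $\mathbb R^d$, without atoms and with finite positive intensity. The Laplace transforms $t\mapsto\mathbb Ee^{-t\Lambda(B)}$, as $B$ ranges over supports, form a set of finite dimension if and only if $\Lambda$ almost surely has a density*
$$\sum_{\xi\in\Sigma}c_\xi e^{\mathrm i\xi\cdot u},$$
*where $\Sigma\subset\mathbb R^d$ is finite and nonrandom and the $c_\xi$ are random. In that case the density is bounded by a constant. If $\Lambda$ is also weakly mixing, the density is constant.*

Hence one block with an unbounded distribution, such as a lognormal or a gamma, excludes permanence in any smooth finite-dimensional family.

### 6.3. Cox, Gibbs and determinantal processes

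**Corollary 6.** *Let $\boldsymbol X$ be weakly mixing and not Poisson. Then $D=\infty$ if $\boldsymbol X$ is a Cox process. The same holds if its product densities satisfy $\rho_k\le C^k$ for some $C$ and all $k$.*

The second condition holds for locally stable Gibbs processes and for stationary determinantal processes with Hermitian kernels. The results of this section are proved in Appendix A.8.

## 7. Theoretical examples

**Example 1.** Consider a Neyman–Scott process with parent intensity $\rho$, displacement density $g$, and cluster size generating function $\psi$. It is mixing, and
$$\log R_B(t)=\rho\int\{\psi(1-th_B(y))-1\}\,\mathrm dy,\qquad h_B(y)=\int_Bq(u)g(u-y)\,\mathrm du .$$
If the largest possible cluster size is $r$, then $A=\{1,\dots,r\}$ and $D=r$. If cluster sizes are unbounded and have all moments, as in the Thomas process, then $D=\infty$.

**Example 2.** In Example 1 take $\psi(z)=z+(1-z)^\alpha/\alpha$ with $1<\alpha\le2$. This gives case (i) of Theorem 3. Non-integer exponents are therefore needed in Theorem 1.

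**Example 3.** Thin a Neyman–Scott process with bounded cluster sizes, using retention probability $\{1+\cos(\xi\cdot u+U)\}/2$ with an independent uniform phase $U$. The result is ergodic. Conditioning on $U$ gives (3) with $m=1$, and now the nonlinear terms also depend on the phase.

**Example 4.** Theorem 2 with $A=\{1,3,4\}$ gives a mixing process with $D=3$ whose pair correlation is identically 1. Like the cell process of [4], it cannot be distinguished from a Poisson process by its second moments.

## 8. Conclusions and recommendations

For simple ergodic processes, the incompatibility found in [3] cannot be repaired by allowing dependence or by adding shape parameters. The familiar overdispersed families should be treated as approximations for the supports on which they were fitted. If exact parametric validity on all supports is wanted, under weak mixing and with all moments, the families (4) are the only choices. Otherwise one should specify the process in continuous space and derive the distribution for each support from it.

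The results concern exact validity and do not measure the error of an approximate family. We have not determined which spaces $\mathcal V$ occur when higher moments are infinite or when $m>0$. The upper bound in Theorem 1(a) is not claimed to be sharp.

## Appendix A: Proofs

Let $\mathcal F$ be the set of measurable $f:\mathbb R^d\to[0,1]$ that vanish outside a bounded set. Write
$$\boldsymbol X(f)=\sum_{x\in\boldsymbol X}f(x),\qquad\Pi_f=\prod_{x\in\boldsymbol X}(1-f(x)),\qquad G(f)=\mathbb E\Pi_f .$$
Then $R_B(t)=G(tq1_B)$, and
$$\mathbb E|\Pi_f-\Pi_g|\le\lambda\|f-g\|_1. \tag{5}$$

In A.1–A.4 we assume $D<\infty$ and put $n=D+1$. The points $t_1,\dots,t_n\in(0,1)$ are arbitrary.

### A.1. From supports to thinnings

Call a $C^1$ map from an open subset of a Euclidean space into $\mathbb R^n$ *singular* if its derivative has rank less than $n$ everywhere.

**Lemma 7.** *Let a $C^1$ map $\Phi$ be a locally uniform limit of continuous maps $\Phi_k$. If each $\Phi_k$ either is singular or has an image with empty interior, then $\Phi$ is singular.*

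*Proof.* Suppose $\Phi$ has rank $n$ at $s_0$. Restrict all maps to an $n$-dimensional affine subspace through $s_0$ on which the derivative $L$ at $s_0$ is invertible. Each restricted $\Phi_k$ has an image with empty interior, by Sard's theorem in the singular case.

On a closed ball of small radius $\delta$ about $s_0$,
$$|L^{-1}(\Phi(s)-\Phi(s_0))-(s-s_0)|\le\delta/2 .$$
For large $k$ and all $y$ near $\Phi(s_0)$, the map $s\mapsto s-L^{-1}(\Phi_k(s)-y)$ therefore sends the ball into itself. By Brouwer's theorem, $y$ is in the image of $\Phi_k$. This is a contradiction. ∎

If $s\in\mathbb C$ and $|s-1|<1$, then $|1-sc|\le1$ for $0\le c\le1$. So $\Pi_{sf}$ is holomorphic in $s$ and bounded by 1. In particular, the maps in the next two lemmas are real analytic.

**Lemma 8.** *Let $f_1,\dots,f_J\in\mathcal F$ be disjoint, meaning that $f_if_l=0$ for $i\ne l$. Then the map*
$$s\mapsto\Big(G\big(t_j\textstyle\sum_is_if_i\big)\Big)_{j\le n}$$
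*is singular on $(0,1)^J$.*

*Proof. Step 1.* Divide a cube $Q$ into congruent cubes $C_1,\dots,C_K$. For $c\in(0,1)^K$ put $f_c=q\sum_kc_k1_{C_k}$. We show that $c\mapsto(G(t_jf_c))_j$ is singular.

Cut each $C_k$ into $\ell^d$ congruent cubic pixels $S$. Give them independent uniform variables $U_S$ on $[0,1]$, independent of $\boldsymbol X$. For $u\in S$ let $\tau(u)\in[0,1)$ be the relative position of its first coordinate in $S$. Put
$$h(u)=(1-1/\ell)U_S+\tau(u)/\ell,\qquad B(c)=\bigcup_k\{u\in C_k:h(u)<c_k\}.$$
For fixed $(U_S)$, the set $B(c)$ is a support. It increases with $c$, and its indicator is continuous in $c$ in $L^1$. Thus $c\mapsto(R_{B(c)}(t_j))_j$ is continuous and coordinatewise monotone. Its image has empty interior because $n>D$.

Since $\boldsymbol X$ is simple, its points in $Q$ lie in distinct pixels for large $\ell$. Given $\boldsymbol X$, they then belong to $B(c)$ independently, with probabilities tending to the corresponding $c_k$. Hence the mean of $R_{B(c)}(t_j)$ over $(U_S)$ tends to $G(t_jf_c)$.

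By (5), changing one $U_S$ changes $R_{B(c)}(t_j)$ by at most $\lambda|S|$. The Efron–Stein inequality [8] bounds its variance by $\lambda^2\sum_S|S|^2$, which tends to zero. Along a subsequence we can therefore fix values of $(U_S)$ for which convergence holds at all rational $c$. Monotonicity and continuity of the limit make the convergence locally uniform. Lemma 7 now applies.

*Step 2.* Suppose every $f_i\le q$, and take $Q$ so that all $f_i$ vanish outside it. Let $g_i$ be the average of $f_i/q$ on each $C_k$, and put $\tilde g_i=(1-\varepsilon)g_i+(\varepsilon/J)1_Q$. Then $q\sum_is_i\tilde g_i=f_{c(s)}$, where $c(s)\in(0,1)^K$ is linear in $s$. The corresponding map is singular by Step 1. Refine the partition and let $\varepsilon\to0$. By (5) and Lemma 7, the map in the statement is singular.

*Step 3.* In general $f_i\le Cq$ for some $C\ge1$. Step 2 shows that the $n\times n$ minors of the derivative vanish on $(0,1/C)^J$. By analyticity they vanish everywhere. ∎

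**Remark.** The bound on dimension is used only in Step 1. When $d\ge2$, we may add to $B(c)$ a neighbourhood of all pixel faces, made of boxes and with volume tending to zero. This makes it connected without affecting the limit. If instead the bound is assumed for cubes and all step functions with values in $[1/2,1]$, then Step 1 with $q\equiv1$ holds directly on $(1/2,1)^K$, and extends by analyticity. This justifies both variants mentioned after Theorem 1.

### A.2. Separating the supports

Realise $\boldsymbol X$ on a standard probability space with an ergodic flow $(T_y)$ such that $\boldsymbol X\circ T_y=\boldsymbol X-y$. Except in A.8 this is the canonical space. Then $\Pi_f\circ T_y=\Pi_{f^y}$, where $f^y=f(\cdot-y)$.

We use standard spectral facts; see [9]. The eigenvalues form a countable subgroup $\Gamma$ of $\mathbb R^d$. Eigenfunctions can be chosen with
$$|\chi_\xi|=1,\qquad\chi_\xi\circ T_y=e^{\mathrm i\xi\cdot y}\chi_\xi,\qquad\chi_{\xi+\xi'}=\chi_\xi\chi_{\xi'},$$
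and $\mathbb E\chi_\xi=0$ for $\xi\ne0$. They form an orthonormal basis of $L^2(\mathcal K)$, where $\mathcal K$ is the $\sigma$-field they generate.

There is a sequence $|y_k|\to\infty$ such that
$$\mathbb E[(Y\circ T_{y_k})Y']\to\mathbb E[\mathbb E(Y\mid\mathcal K)Y']\qquad\text{for all }Y,Y'\in L^2. \tag{6}$$
This is a form of the Jacobs–de Leeuw–Glicksberg decomposition. To verify it, note that the $y$ for which finitely many given $e^{\mathrm i\xi\cdot y}$ are within $\varepsilon$ of 1 form a set of positive lower density. On the orthogonal complement of $L^2(\mathcal K)$, Wiener's lemma shows that each correlation has modulus below $\varepsilon$ outside a set of density zero. A diagonal choice, over $\Gamma$ and a countable dense subset of the complement, gives (6).

Let $\mathbb E_\omega$ be expectation under a regular conditional distribution given $\mathcal K$. Define
$$F_f(t)=\mathbb E_\omega\Pi_{tf},\qquad K_f(t)=-\log F_f(t),\qquad M(f)=\mathbb E_\omega\boldsymbol X(f).$$
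Almost surely,
$$0\le K_f'(t)\le\frac{M(f)}{(1-t)^2},\qquad\lim_{t\downarrow0}\frac{K_f(t)}t=M(f). \tag{7}$$
Indeed, $Y=-\log\Pi_{tf}$ lies between $t\boldsymbol X(f)$ and $t\boldsymbol X(f)/(1-t)$. Hence $0\le-\partial_t\Pi_{tf}\le Ye^{-Y}/\{t(1-t)\}$. Since $Y$ and $e^{-Y}$ are negatively correlated, $K_f'(t)\le\mathbb E_\omega Y/\{t(1-t)\}$, which gives the bound. The limit follows by dominated convergence. In particular, $K_f(t)$ and $K'_f(t)$ are integrable.

**Lemma 9.** *For any $f_1,\dots,f_J\in\mathcal F$, the map*
$$s\mapsto\Big(\mathbb E\prod_iF_{f_i}(s_it_j)\Big)_{j\le n}$$
*is singular on $(0,1)^J$.*

*Proof.* For $0\le l\le J$, and shifts $u_1,\dots,u_l$ that make $f_1^{u_1},\dots,f_l^{u_l}$ disjoint, consider the map with coordinates
$$\mathbb E\Big[\prod_{i\le l}\Pi_{s_it_jf_i}\circ T_{u_i}\ \prod_{i>l}F_{f_i}(s_it_j)\Big].$$
For $l=J$ it is singular by Lemma 8. Suppose all maps at level $l$ are singular. Fix $u_1,\dots,u_{l-1}$ and take $u_l=y_k$, which is allowed for large $k$. By (6) these maps converge pointwise to the map at level $l-1$. By (5) they have a common Lipschitz constant, so the convergence is uniform. Lemma 7 and downward induction give the case $l=0$. ∎

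### A.3. A determinant identity

For $\xi\in\Gamma$ put
$$a_{f,\xi}(t)=\mathbb E[K_f(t)\overline{\chi_\xi}],\qquad V_\xi=\operatorname{span}_{\mathbb C}\{a_{f,\xi}:f\in\mathcal F\}.$$
Note that $V_{-\xi}=\overline{V_\xi}$. Let $\omega_1,\dots,\omega_n$ be independent copies of the sample point. For $a\in V_\xi$ write
$$S(a,\xi)=\sum_{j=1}^na(t_j)\chi_\xi(\omega_j).$$

**Lemma 10.** *Let $a_i\in V_{\xi_i}$ for $i\le n$. Let $H$ be any finite product of variables $S(a,\xi)$ and their conjugates. Then*
$$\mathbb E\Big[H\det\big(a_i(t_j)\chi_{\xi_i}(\omega_j)\big)_{i,j\le n}\Big]=0. \tag{8}$$

*Proof.* Put $S_g=\sum_jK_g(t_j;\omega_j)$, and let $\mathcal G$ be generated by all $S_g$, $g\in\mathcal F$.

Apply Lemma 9 to $f_1,\dots,f_n,g_1,\dots,g_L$, and take the minor for $s_1,\dots,s_n$. Write its $j$th column as an expectation over $\omega_j$, and let the remaining parameters tend to 1. Multilinearity gives
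$$\mathbb E\Big[\Delta_s\,e^{-\sum_iS_{s_if_i}}\,e^{-\sum_lS_{g_l}}\Big]=0,\qquad\Delta_s=\det\big(t_jK'_{f_i}(s_it_j;\omega_j)\big).$$
Here $\Delta_s$ is integrable by (7), since each of its terms is a product of independent integrable factors.

The functions $e^{-\sum_lS_{g_l}}$ form a bounded multiplicative class that contains 1 and generates $\mathcal G$. By the monotone class theorem,
$$\mathbb E\big[\Delta_se^{-\sum_iS_{s_if_i}}\mid\mathcal G\big]=0 .$$
The exponential factor is positive and $\mathcal G$-measurable, so $\mathbb E[\Delta_s\mid\mathcal G]=0$. Row $i$ depends only on $s_i$. Integrating over $s\in(0,1)^n$, as (7) permits, we obtain
$$\mathbb E\big[H\det\big(K_{f_i}(t_j;\omega_j)\big)\big]=0\quad\text{for all bounded }\mathcal G\text{-measurable }H. \tag{9}$$

Let $\mathcal W$ be the closed complex span in $(L^1)^n$ of the vectors $(K_f(t_j))_j$. The left side of (9) is multilinear in the rows. It is continuous for this norm, again by independence. So (9) holds for arbitrary rows in $\mathcal W$. Also, $\sum_jw_j(\omega_j)$ is $\mathcal G$-measurable up to null sets for each $w\in\mathcal W$.

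Finally, $K_f\circ T_y=K_{f^y}$, so $\mathcal W$ is translation invariant. By the mean ergodic theorem, the averages of $e^{-\mathrm i\xi\cdot y}K_f(t)\circ T_y$ over large cubes converge in $L^1$ to $a_{f,\xi}(t)\chi_\xi$. Hence $(a(t_j)\chi_\xi)_j\in\mathcal W$ whenever $a\in V_\xi$. This gives (8). ∎

### A.4. Finitely many terms and frequencies

We use the following standard property of exponential polynomials, written in the variable $t$:

$(*)$ If a quasi-polynomial is $o(t^\beta)$ as $t\downarrow0$, then all its exponents have real part greater than $\beta$.

**Lemma 11.** *Each $V_\xi$ has dimension at most $D$ and consists of admissible quasi-polynomials. The function $t$ belongs to $V_0$.*

*Proof.* Suppose $a_1,\dots,a_n\in V_\xi$ are linearly independent, and choose the $t_j$ with $\det(a_i(t_j))\ne0$. If $\xi=0$, this contradicts (8) with $H=1$. If $\xi\ne0$, choose $a$ in their span with $a(t_j)=1$ for all $j$, and take $H=\overline{S(a,\xi)}^{\,n}$. The left side of (8) is then $n!\det(a_i(t_j))$, again a contradiction.

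Since $K_{cf}(t)=K_f(ct)$, the space $V_\xi$ is invariant under $a(t)\mapsto a(e^{-h}t)$ for $h\ge0$. Its members are continuous by (7). These operators thus form a continuous matrix semigroup $e^{hL}$. Putting $L$ in Jordan form shows that the members of $V_\xi$ are quasi-polynomials, as in [1].

By (7), $a(t)/t$ converges as $t\downarrow0$, so $(*)$ gives admissibility. Lastly, $a_{f,0}(ct)/c\to\lambda t\int f$ as $c\downarrow0$, and a finite-dimensional function space is closed under pointwise limits. ∎

Let $\Sigma=\{\xi:V_\xi\ne\{0\}\}$. To bound its size we need a fact about planar random walks.

**Lemma 12.** *Let $e_1,\dots,e_n$ be independent and uniform on the unit circle. Let $w_1,\dots,w_n\in\mathbb C$ have distinct nonzero moduli, and put $S=\sum_jw_je_j$. Then the vectors*
$$\varrho_k=\big(\mathbb E[w_je_jS^{k-1}\overline S^{\,k}]\big)_{j\le n},\qquad k=1,\dots,n,$$
*span $\mathbb C^n$.*

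*Proof.* We may take $w_j>0$. Put $x_j=w_j^2$ and $W_k=\mathbb E|S|^{2k}$. The entries of $\varrho_k$ are real by symmetry, and differentiation shows that the $j$th entry is $k^{-1}x_j\,\partial W_k/\partial x_j$. The multinomial theorem gives the classical formula
$$\sum_{k\ge0}\frac{W_kz^k}{(k!)^2}=\prod_jI(x_jz),\qquad I(z)=\sum_{k\ge0}\frac{z^k}{(k!)^2}. \tag{10}$$

Write $L(z)=zI'(z)/I(z)=\sum_{k\ge1}\gamma_kz^k$. From $(zI')'=I$ we get $zL'+L^2=z$. Thus $\gamma_1=1$ and $k\gamma_k=-\sum_{l=1}^{k-1}\gamma_l\gamma_{k-l}$ for $k\ge2$. By induction $(-1)^{k-1}\gamma_k>0$.

Suppose $c\in\mathbb C^n$ annihilates $\varrho_1,\dots,\varrho_n$. Applying $\sum_jc_jx_j\,\partial/\partial x_j$ to (10) gives $\sum_jc_jL(x_jz)=O(z^{n+1})$. As no $\gamma_k$ vanishes, $\sum_jc_jx_j^k=0$ for $1\le k\le n$. This Vandermonde system forces $c=0$. ∎

**Lemma 13.** *The set $\Sigma$ has at most $n(2n+1)^{D-1}$ elements. It generates a free abelian group of rank $m\le D-\dim V_0$.*

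*Proof.* Call $\xi_1,\dots,\xi_l$ *dissociated* if $\sum_ik_i\xi_i=0$, with integers $|k_i|\le n$, implies that all $k_i=0$. Suppose $\Sigma$ contains such a tuple with $l=n-\dim V_0$. Choose nonzero $a_i\in V_{\xi_i}$.

Each $|a_i|^2$ is real analytic. It is nonconstant, since it tends to zero at 0. We can therefore choose the $t_j$ so that, for each $i$, the numbers $|a_i(t_j)|$ are distinct and nonzero. We can also require that a basis of $V_0$ gives linearly independent rows.

Apply (8) to these basis rows and the $l$ rows $a_i\chi_{\xi_i}$, with
$$H=\prod_{i\le l}S(a_i,\xi_i)^{k_i-1}\,\overline{S(a_i,\xi_i)}^{\,k_i},\qquad1\le k_i\le n .$$
In every monomial of the expansion, $\chi_{\xi_i}(\omega_j)$ has exponent between $-n$ and $n$. By dissociation, the expectation is the same as if all these variables were independent and uniform on the circle. It therefore equals the determinant formed by the basis rows and the rows $\varrho_{k_i}$ of Lemma 12, computed with $w_j=a_i(t_j)$. By that lemma, we can choose $k_1,\dots,k_l$ in turn so that all $n$ rows are independent. This contradicts (8).

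A maximal dissociated tuple in $\Sigma$ thus has length $l\le D-\dim V_0\le D-1$. By maximality, each $\xi\in\Sigma$ satisfies $k_0\xi=\sum_ik_i\xi_i$ with $1\le k_0\le n$ and $|k_i|\le n$. Both claims follow, since $\mathbb R^d$ is torsion-free. ∎

### A.5. Proof of Theorem 1

If (3) holds, then $R_B(t)$ is a smooth function of the coordinates of $v_B$. Hence $D\le\dim\mathcal V$.

Conversely, let $D<\infty$. An element of $L^1(\mathcal K)$ is determined by its coefficients against the $\chi_\xi$. Using continuity in $t$, for each $f\in\mathcal F$ we have almost surely
$$K_f(t)=\sum_{\xi\in\Sigma}a_{f,\xi}(t)\chi_\xi\qquad\text{for all }t\in(0,1). \tag{11}$$

Take a basis $\zeta_1,\dots,\zeta_m$ of the group generated by $\Sigma$, and write $\chi_{\zeta_l}=e^{\mathrm i\Theta_l}$. All nontrivial characters of $\Theta$ have mean zero, so $\Theta$ is uniform on $\mathbb T^m$. Then (11) reads $K_f(t)=v_f(t,\Theta)$.

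Let $\mathcal V$ consist of all real-valued sums of this form with coefficients in the spaces $V_\xi$. Its real dimension is $\sum_\xi\dim V_\xi$. Since $G(tf)=\mathbb Ee^{-K_f(t)}$, the choice $f=q1_B$ gives (3). Lemmas 11 and 13 give (a).

For almost every $\theta$, the function $\exp\{-v_f(1-z,\theta)\}$ is a conditional generating function of the count in the $f$-thinning of $\boldsymbol X$. The set of $\theta$ for which it is a probability generating function is closed, by the continuity theorem and $v_f(0+,\theta)=0$. This proves (b), for every $f\in\mathcal F$.

Under weak mixing, $\Sigma=\{0\}$. Then $m=0$ and $D\le\dim\mathcal V=\dim V_0\le D$, proving (c).

If $\boldsymbol X$ has all moments, so does almost every conditional distribution. Then $K_f(t)$ has a Taylor expansion to every order at $0+$. Subtract a Taylor polynomial whose degree exceeds the real parts of all exponents. By $(*)$ the remainder is zero. So $v_f(\cdot,\theta)$ is a polynomial for almost every $\theta$, and hence each $a_{f,\xi}$ is a polynomial. This proves (d). ∎

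We record one more consequence. The complex measure $\nu_\xi(f)=\mathbb E[\boldsymbol X(f)\overline{\chi_\xi}]$ satisfies $\nu_\xi(f^y)=e^{\mathrm i\xi\cdot y}\nu_\xi(f)$. It therefore equals $b_\xi e^{\mathrm i\xi\cdot u}\mathrm du$ for a constant $b_\xi$. Dividing (11) by $t$ and letting $t\downarrow0$ gives
$$M(\mathrm du)=\sum_{\xi\in\Sigma}b_\xi\chi_\xi e^{\mathrm i\xi\cdot u}\,\mathrm du. \tag{12}$$

### A.6. Proof of Theorem 2

*Part (a).* Let $\kappa_k[f]$ be the integral of $f^{\otimes k}$ against the $k$th factorial cumulant measure. The Taylor series of $\log G(tf)$ is $\sum_k\kappa_k[f](-t)^k/k!$. By polarisation, $k\in A$ exactly when $\kappa_k[f]\ne0$ for some $f\in\mathcal F$.

Suppose $A$ is finite. The factorial moment series of the $f$-thinned count is then the exponential of a polynomial, so it converges everywhere. It therefore equals the generating function. This gives (4) and $D\le|A|$.

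Suppose $D$ is finite. By A.5, $V_0$ has dimension $D$ and is spanned by the polynomials $\log G(tf)$. Being dilation invariant, it contains every monomial that occurs in them. Hence $V_0=\operatorname{span}\{t^k:k\in A\}$ and $D=|A|$.

*Part (b), necessity.* Clearly $1\in A$. Let $P(z)=\sum_{k\le r}p_kz^k$ have degree $r\ge2$, and suppose $e^P$ is a probability generating function. Then $\operatorname{Re}P(\rho e^{\mathrm i\phi})\le P(\rho)$ for $\rho>0$. Letting $\rho\to\infty$ with $\phi=\pi/r$ gives $p_r>0$. Taking $\phi=2\pi/r$ gives $p_{r-1}\ge0$. These sign restrictions are known [19, 21]. They imply
$$P^{(r-1)}(1)=(r-1)!\,(p_{r-1}+rp_r)>0. \tag{13}$$
Apply this to $P(z)=\log G((1-z)f)$, with $f$ chosen so that $\kappa_r[f]\ne0$. We obtain $r-1\in A$.

*Part (b), sufficiency.* We first find $P(z)=\sum_{k\in A}c_k(z-1)^k$, with all $c_k>0$, such that $e^P$ is a probability generating function. For $r=1,2$ take $z-1$ and $z^2-1$.

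For $r\ge3$, put $c_{r-1}=r+1$, and $c_k=1$ for the other $k\in A\setminus\{1\}$. Let $P_0$ be the sum of these terms. Its coefficients of $z^r$ and $z^{r-1}$ both equal 1. We use the following case of a theorem of Hayman [12, Theorem X]: if a real polynomial $P_0$ of degree $r\ge2$ has positive coefficients of $z^r$ and $z^{r-1}$, then $e^{P_0(z)}=\sum_jb_jz^j$ has $b_j>0$ for all $j$ from some $j_0$ onwards.

Put $E_J(s)=\sum_{j\le J}b_js^j$. There is $s_0$ such that $E_J\ge E_{j_0}>0$ on $[s_0,\infty)$ for all $J\ge j_0$. On $[0,s_0]$ the $E_J$ converge uniformly to a positive function. So for some $J\ge j_0$ and $\delta>0$, we have $E_J(s)\ge\delta(1+s)^J$ for all $s\ge0$.

The coefficient of $z^k$ in $e^{cz+P_0(z)}$ is $c^k/k!$ times $\sum_jb_j(k)_jc^{-j}$, where $(k)_j$ is the falling factorial. Since $0\le k^j-(k)_j\le j^2k^{j-1}$ for $j\ge1$,
$$\sum_jb_j(k)_jc^{-j}\ge E_J(k/c)-\frac Cc(1+k/c)^J,$$
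with $C$ independent of $k$ and $c$. For large $c$ this is positive for every $k$. Take $c_1=c$.

We now construct the process. Choose a Schwartz probability density $g$ whose Fourier transform is supported in $\{|\zeta|<2\pi/r\}$. A normalised squared modulus of a suitable band-limited function will do. Give each $j\in\mathbb Z^d$ an independent number of points with generating function $e^P$, and scatter them independently with density $g(\cdot-j)$. Related uses of Fourier support to conceal a lattice appear in [16, 18].

The resulting process is simple and locally finite. With $h_f(y)=\int f(u)g(u-y)\,\mathrm du$, it satisfies
$$\log G(f)=\sum_{k\in A}(-1)^kc_k\sum_{j\in\mathbb Z^d}h_f(j)^k=\sum_{k\in A}(-1)^kc_k\int h_f(y)^k\,\mathrm dy. \tag{14}$$
The second equality is Poisson summation. It is exact because, for $k\le r$, the Schwartz function $h_f^k$ has Fourier transform supported in $\{|\zeta|<2\pi\}$.

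The right side of (14) is translation invariant, so the process is stationary. It also shows that $G(f_1+f_2^y)\to G(f_1)G(f_2)$ as $|y|\to\infty$, which is the generating functional criterion for mixing [6, Section 12.3]. Finally, the process has all moments, and $\kappa_k[f]=k!\,c_k\int h_f^k$ for $k\in A$, while the other cumulants vanish. ∎

### A.7. Proof of Theorem 3

A Poisson process has $D=1$. Conversely, if $D=1$, Lemmas 11 and 13 give $\Sigma=\{0\}$ and $V_0=\operatorname{span}\{t\}$. Then $G(tf)=\exp(-\lambda t\int f)$, so $\boldsymbol X$ is Poisson. This proves (a).

Case (i) is a two-parameter family. So is case (ii), where
$$R_B(t)=\mathbb E\exp\{-t(\mu_B+b_B\cos U)\},\qquad b_B=b\,\Big|\int_Bq(u)e^{\mathrm i\xi\cdot u}\,\mathrm du\Big| .$$
By (a), a non-Poisson process of either kind has $D=2$.

Now let $D=2$. First suppose $\Sigma=\{0\}$. Then $V_0$ is two-dimensional, contains $t$, and is invariant under dilation and conjugation. Admissibility excludes $t\log t$. Hence $V_0=\operatorname{span}\{t,t^\alpha\}$ with $\alpha>1$ real, which is case (i).

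Next suppose $\Sigma\ne\{0\}$. Lemma 13 gives $m=1$ and $V_0=\operatorname{span}\{t\}$. For a sufficiently large integer $L$,
$$\sum_{l=1}^Lv_f(t,\theta+2\pi l/L)=L\lambda t\int f .$$
So the $L$ generating functions provided by Theorem 1(b) have a Poisson product. Raikov's theorem [23] states that independent nonnegative integer variables with a Poisson sum are themselves Poisson, possibly with mean zero. Thus every $v_f$ is linear in $t$. It follows that $K_f(t)=tM(f)$, so $\boldsymbol X$ is a Cox process driven by (12). Also $V_\xi=\operatorname{span}\{t\}$ for all $\xi\in\Sigma$.

It remains to exclude a second frequency. Suppose $\xi,\xi'\in\Sigma$ satisfy $0<|\xi'|\le|\xi|$ and $\xi'\ne\pm\xi$. Apply (8) with $n=3$, rows $t,\ t\chi_\xi,\ t\chi_{\xi'}$, and
$$H=S(t,\xi)\,\overline{S(t,\xi)}^{\,2}\,\overline{S(t,\xi')} .$$
There is no nontrivial relation $k\xi+k'\xi'=0$ with integers $|k|\le2$ and $|k'|\le1$. We may therefore compute with independent phases, as in Lemma 13. The resulting rows are
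$$(t_j)_j,\qquad\Big(2t_j^2\sum_lt_l^2-t_j^4\Big)_j,\qquad(t_j^2)_j .$$
They are independent for distinct $t_j$, contradicting (8). Hence $\Sigma=\{0,\pm\xi\}$, and (12) gives case (ii).

Finally, in case (i) some $c_B$ is nonzero, by (a). If all moments are finite, smoothness of $R_B$ at $0+$ makes $\alpha$ an integer. Then (13) excludes $\alpha\ge3$. ∎

### A.8. Proofs for Section 6

*Proof of Corollary 4.* The support $B$ contains a cube on which $q\ge q_0>0$. The $k$th factorial moment of $N_B$ is at least $q_0^k$ times that of the count of $\boldsymbol X$ in this cube. So $\boldsymbol X$ has all moments. If $D$ were finite, (3) and Theorem 1(d) would make the generating function of $N_B$ entire of finite order.

The listed distributions have all moments. The first three have generating functions with finite radius of convergence, and the Neyman type A generating function has infinite order. If $\operatorname{logit}p_B(\eta)=a+b\eta$, then $p_B(\eta)\sim\mu_Be^\eta$ as $\eta\to-\infty$ forces $b=1$. Thus $R_B(t)=1/(1+\mu_Bt)$, which is a negative binomial case. ∎

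*Proof of Theorem 5.* Let $\boldsymbol X$ be the Cox process driven by $\Lambda$, and take $q\equiv1$. It is simple, and $R_B(t)=\mathbb Ee^{-t\Lambda(B)}$. Work on the canonical space of the pair $(\Lambda,\boldsymbol X)$. Bounded functions of the pair in disjoint bounded regions are conditionally independent given $\Lambda$, so the pair inherits ergodicity from $\Lambda$.

If $Y$ is a bounded function of the pair in a bounded region, then for large $|y|$,
$$\mathbb E[Y\,\Pi_{tf}\circ T_y]=\mathbb E[Y\,e^{-t\Lambda(f)}\circ T_y].$$
Such $Y$ are dense in $L^2$, so (6) gives $F_f(t)=\mathbb E_\omega e^{-t\Lambda(f)}$. Therefore $K_f$ extends analytically to $(0,\infty)$, and $0\le K_f(t)\le tM(f)$ by Jensen's inequality.

Suppose $D<\infty$. By (11) and analyticity, $K_f$ is an admissible quasi-polynomial on all of $(0,\infty)$. It is $O(t)$ at infinity. Applying $(*)$ in the variable $1/t$ excludes all terms with $\operatorname{Re}\alpha>1$. Hence $K_f(t)=tM(f)$, so the conditional law of $\Lambda(f)$ is concentrated at $M(f)$. Thus $\Lambda=M$, and (12) is the required density.

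Conversely, suppose $\Lambda$ has such a density. Ergodicity gives $c_0=\lambda$, and nonnegativity gives $|c_\xi|\le\lambda$. So the density is bounded, and $R_B(t)$ is a smooth function of the finitely many numbers $\int_Be^{\mathrm i\xi\cdot u}\mathrm du$. Each nonzero $c_\xi$ is an eigenfunction with eigenvalue $\xi$. Under weak mixing only $c_0$ remains. ∎

*Proof of Corollary 6.* Suppose $D<\infty$. The measure driving a simple Cox process has no atoms, and it is weakly mixing if the process is [6, Section 12.3]. By Theorem 5 it has constant density, so $\boldsymbol X$ is Poisson.

If $\rho_k\le C^k$, then $\boldsymbol X$ has all moments. The generating function of every $f$-thinned count is at most $\exp\{C(z-1)\int f\}$ for $z\ge1$. By A.6 it equals $e^{P(z)}$ for a polynomial $P$, whose leading coefficient is positive if its degree is at least 2. The bound therefore forces $P$ to be linear. Hence $A=\{1\}$ and $\boldsymbol X$ is Poisson. ∎
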